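# Sharp bounds on the negative weights of two-way fixed effects estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under common trends, a two-way fixed effects coefficient is a weighted sum of treatment effects, and some weights can be negative. We determine how large the negative weights can be, for any binary treatment and any cell sizes. With $G$ groups and $T$ periods, their total is at most $\min\{2K,G,T\}-1$ in absolute value, where $K\geq 1$ measures the imbalance of the panel. Staggered designs attain this bound whenever $2K$ is an integer. If no cell is empty and the odds ratios of the cell sizes are at most $\kappa^2$, the worst case is within a factor of two of $\min\{\kappa^{1/3},G,T\}$. For the first-difference regression, it equals one whatever the cell sizes.

**Keywords:** fixed effects, negative weights, unbalanced panels, sign reversal.

**JEL Codes:** C21, C23

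## 1 Introduction

Many policy evaluations regress an outcome on a treatment and on group and period fixed effects (FE). Theorem 1 of de Chaisemartin and D'Haultfœuille (2020), hereafter dCDH, describes what such a regression estimates when effects are heterogeneous. Under common trends, the expected coefficient is
$$\beta_{fe}=E\Big[\sum_{(g,t):D_{g,t}=1}W_{g,t}\Delta_{g,t}\Big],$$
where $D_{g,t}$ is the treatment of group $g$ at period $t$ and $\Delta_{g,t}$ is its average effect. The weights add up to one, but some can be negative, so $\beta_{fe}$ can have the opposite sign to every effect.

How much this matters depends on $\nu$, the absolute value of the sum of the negative weights. If $\nu$ is large, a small amount of heterogeneity can reverse the sign of the coefficient. The theorem of dCDH places no limit on $\nu$. This paper strengthens it by finding that limit.

Our main result is that, for every binary treatment and all cell sizes,
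$$\nu\leq \min\{2K,G,T\}-1.$$
The index $K$ is a function of the cell sizes alone. It equals one in a balanced panel, and it is at most two in an unweighted panel where every unit is observed at least half of the time. Treatment may switch on and off, and cells may be empty. The bound is attained for every integer value of $2K$. Imbalance can therefore make the negative weights arbitrarily large, and nothing else can.

Our second result concerns panels with no empty cell, such as repeated cross-sections or regressions with time-varying population weights. Suppose that cell sizes depart from proportionality by a factor of at most $\kappa$. The index $K$ can then be close to $\kappa$. We show that $\nu$ is nonetheless below $2\kappa^{1/3}$, and that the exponent $1/3$ is exact.

These results have practical uses. A reader who knows only the sampling scheme of a study can tell how heterogeneous the effects must be for its coefficient to have the wrong sign. A researcher with no empty cells can guarantee $\nu\leq 1$ by using time-invariant weights or first differences.

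The closest earlier result is for balanced panels with a binary staggered treatment. There, Goodman-Bacon (2021) writes the FE estimator as an average of two-by-two comparisons. De Chaisemartin and D'Haultfœuille (2023, Section 2.2.1) observe that $\nu$ is at most the weight on the comparisons with an already-treated control, which gives $\nu\leq 1$. Fabre (2025) extends the two-by-two decomposition to treatments that switch on and off; see also Ishimaru (2021). We thus regard the case $K=1$ as essentially known. Our examples show that the bound $\nu\leq1$ fails for the general cell sizes allowed by dCDH, and our proofs do not use two-by-two decompositions.

Other work studies the weights one design at a time. Corollary 1 of dCDH and Halkiewicz (2026) build diagnostics from the realized weights. Halkiewicz and Alexeev (2026) obtain closed forms for the balanced stepped wedge. In replications, Hull (2026) and Proserpio (2026) find that negative weights carry a median of 1.4% and 5.4% of the total absolute weight. Borusyak and Hull (2024) rule out sign reversals through a model of treatment assignment, which we do not need. To our knowledge, the worst case in unbalanced panels had not been determined.

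Finally, FE estimators can be viewed as electrical flows on a bipartite graph (Chen, Xi and Yu, 2024). The $\ell_1$ norm of such flows is bounded by Kelner and Maymounkov (2009), Schild, Rao and Srivastava (2017), and Florescu et al. (2024), with bounds that grow with the size of the graph. We borrow from that literature the idea of cutting a flow along the level sets of its potential.

Section 2 gives the set-up. Section 3 contains the main result, and Section 4 the cube-root bound. Sections 5 and 6 discuss extensions and common sampling schemes. The proofs are in the Appendix.

## 2 Set up

There are $G\geq2$ groups and $T\geq 2$ periods. Cell $(g,t)$ has a non-random size $N_{g,t}\geq 0$, which is its number of observations or any real regression weight. The totals $N_{g,.}=\sum_tN_{g,t}$ and $N_{.,t}=\sum_gN_{g,t}$ are strictly positive, and $N=\sum_{g,t}N_{g,t}$. Cell sizes are *proportional* if $N_{g,t}=N_{g,.}N_{.,t}/N$ for all $(g,t)$.

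**Assumption 1** (Sharp design). *All observations in cell $(g,t)$ receive the same treatment $D_{g,t}\in\{0,1\}$.*

Let $\boldsymbol D$ collect the treatments. A *design* is an array of cell sizes together with a value of $\boldsymbol D$. It is *staggered* if each $D_{g,t}$ is nondecreasing in $t$.

In a non-empty cell, $Y_{g,t}(0)$ and $Y_{g,t}(1)$ are the average potential outcomes, assumed integrable, and $\Delta_{g,t}=Y_{g,t}(1)-Y_{g,t}(0)$. We observe $Y_{g,t}=Y_{g,t}(0)+D_{g,t}\Delta_{g,t}$.

**Assumption 2** (Common trends). *There are $a_g$ and $b_t$, possibly functions of $\boldsymbol D$, such that $E[Y_{g,t}(0)|\boldsymbol D]=a_g+b_t$ in every non-empty cell.*

This additive form is standard (Borusyak, Jaravel and Spiess, 2024). It is implied by the assumptions of Theorem 1 in dCDH, and it also allows for empty cells and dependent groups.

**Regression 1** (Fixed-effects regression). *Regress $Y_{g,t}$ on group and period indicators and $D_{g,t}$, with weights $N_{g,t}$. The coefficient of $D_{g,t}$ is $\widehat\beta_{fe}$.*

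In every regression below, we assume that the treatment is not collinear with the other regressors. Let $\widetilde\beta_{fe}=E[\widehat\beta_{fe}|\boldsymbol D]$, $\beta_{fe}=E[\widehat\beta_{fe}]$ and $\widetilde\Delta_{g,t}=E[\Delta_{g,t}|\boldsymbol D]$.

Let $\varepsilon_{g,t}=D_{g,t}-\alpha_g-\lambda_t$ be the residual from the weighted regression of the treatment on the fixed effects. With $x^-=\max(-x,0)$, define
$$V=\sum_{g,t}N_{g,t}\varepsilon_{g,t}^2,\qquad W_{g,t}=\frac{N_{g,t}\varepsilon_{g,t}}{V},\qquad \nu=\sum_{g,t}D_{g,t}W_{g,t}^-,\qquad R=\sum_{g,t}|W_{g,t}|.$$
Empty cells have $W_{g,t}=0$. In treated cells, the $W_{g,t}$ are the weights of dCDH.

## 3 Bounds for arbitrary cell sizes

### 3.1 A decomposition with bounded weights

We measure imbalance by
$$K=\min\Big\{\sum_{t}\max_g\frac{N_{g,t}}{N_{g,.}},\ \sum_{g}\max_t\frac{N_{g,t}}{N_{.,t}}\Big\}.$$
Each group spreads its observations over time according to some distribution, and the first sum is the mass of the upper envelope of those distributions. Its logarithm is known in information theory as maximal leakage (Issa, Wagner and Kamath, 2020). It follows from the definition that
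$$1\leq K\leq \max_{g,t}\frac{N_{g,t}N}{N_{g,.}N_{.,t}},\tag{1}$$
and that $K=1$ if and only if cell sizes are proportional.

**Theorem 1.**

1. *Under Assumptions 1 and 2, $\widetilde\beta_{fe}=\sum_{(g,t):D_{g,t}=1}W_{g,t}\widetilde\Delta_{g,t}$, where the weights sum to one and*
$$\nu\leq\overline\nu:=\min\{2K,G,T\}-1.$$
2. *For every integer $m$ with $2\leq m\leq\min\{G,T\}$, there is a staggered design with $G$ groups and $T$ periods in which $K=m/2$ and $\nu=\overline\nu=m-1$. If empty cells are ruled out, $m-1$ is still the supremum of $\nu$ over staggered designs with $K\leq m/2$.*

The decomposition in point 1 is that of dCDH. The bound and its sharpness are new. When $2K$ is not an integer, point 2 shows that the bound is within one unit of the worst case over designs whose index is at most $K$.

To see how imbalance inflates the weights, take three groups and three periods. Group 1 is observed at periods 1 and 2, group 2 at periods 2 and 3, and group 3 at periods 1 and 3. All six cells have the same size, so $K=3/2$. Only cell $(1,1)$ is untreated. No two groups share two periods, so the regression has to chain comparisons:
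$$\widehat\beta_{fe}=(Y_{1,2}-Y_{1,1})+(Y_{2,3}-Y_{2,2})+(Y_{3,1}-Y_{3,3}).$$
Hence
$$\widetilde\beta_{fe}=\widetilde\Delta_{1,2}+\widetilde\Delta_{2,3}+\widetilde\Delta_{3,1}-\widetilde\Delta_{2,2}-\widetilde\Delta_{3,3},$$
and $\nu=2$. Theorem 1 says that a regression can rely on long chains of this kind only if groups are observed at very different dates. Always-treated groups are not essential: the proof also gives staggered designs with $\nu=2K-2$ in which no group is treated at period 1.

With proportional cell sizes, untreated groups and periods tighten the bound. Let $r_G$ be the share of $N$ in never-treated groups, and $r_T$ the share in periods where no group is treated.

**Proposition 1.** *If Assumption 1 holds and cell sizes are proportional, then $\nu\leq\max\{0,1-r_G-r_T\}$.*

That $\nu=0$ when $r_G+r_T\geq1$ also follows from Section 2.1 of de Chaisemartin and D'Haultfœuille (2023). Proposition 1 covers the intermediate cases.

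### 3.2 The heterogeneity needed for a sign reversal

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and that $L\leq\widetilde\Delta_{g,t}\leq H$ in all treated cells. Then*
$$L-\overline\nu(H-L)\leq\widetilde\beta_{fe}\leq H+\overline\nu(H-L).$$
*In particular, $\widetilde\beta_{fe}>0$ if $L>0$ and $H/L<1+1/\overline\nu$. In the designs of Theorem 1 where $\nu=\overline\nu$, both bounds are attained, and one can have $\widetilde\beta_{fe}=0$ with $H/L=1+1/\overline\nu$.*

As $\overline\nu$ is not random, the same bounds apply to $\beta_{fe}$ when $L$ and $H$ are constants. In a balanced panel, a sign reversal requires that one effect be more than twice another. In the example above, a ratio above $3/2$ suffices.

### 3.3 The first-difference regression

Suppose here that no cell is empty.

**Regression 2** (First-difference regression). *For $t\geq2$, regress $Y_{g,t}-Y_{g,t-1}$ on period indicators and $D_{g,t}-D_{g,t-1}$, with weights $N_{g,t}$. The coefficient of the last variable is $\widehat\beta_{fd}$.*

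Theorem 2 of dCDH shows that $\widehat\beta_{fd}$ also estimates a weighted sum of the treated cells' effects. Let $\nu_{fd}$ be the absolute value of the sum of its negative weights.

**Proposition 2.** *Under Assumption 1, $\nu_{fd}\leq1$. For any strictly positive cell sizes, some staggered treatment gives $\nu_{fd}=1$.*

The two regressions thus have the same worst case in balanced panels, but only Regression 1 deteriorates with imbalance.

## 4 A cube-root bound when no cell is empty

When all $N_{g,t}>0$, imbalance can also be measured through odds ratios:
$$\kappa=\max_{g,g',t,t'}\Big(\frac{N_{g,t}N_{g',t'}}{N_{g,t'}N_{g',t}}\Big)^{1/2}.$$
If $N_{g,t}$ is the product of a group factor, a period factor and a term in $[1,c]$, then $\kappa\leq c$. For $c\geq1$, let $\nu^*(c,G,T)$ be the supremum of $\nu$ over binary designs with $G$ groups, $T$ periods and $\kappa\leq c$.

**Theorem 2.**

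1. *If Assumption 1 holds and no cell is empty, then $\nu\leq\frac12\lceil4\kappa^{1/3}\rceil-1$.*
2. *For all $c\geq1$ and $G,T\geq2$,*
$$\tfrac12\min\{c^{1/3},G,T\}\leq\nu^*(c,G,T)\leq2\min\{c^{1/3},G,T\}.$$
*The lower bound also holds if only staggered designs are allowed.*

Neither theorem implies the other. If $G=T$ is large, $N_{g,g}=c$ and all other cells have size one, then $\kappa=c$ and $K$ is close to $c$. Theorem 1 then gives a bound of order $c$, and Theorem 2 one of order $c^{1/3}$. Conversely, one nearly empty cell in a long balanced panel makes $\kappa$ very large and leaves $K$ close to one.

The exponent has a simple origin. Suppose that $m$ groups and $m$ periods are linked in a cycle by cells of size $c$, while the other cells have size one. For the regression to use that cycle, residuals must be of order $1/m$ along it and of order one elsewhere. The cycle then contributes about $c/m$ to the sum of squared residuals, and the other cells about $m^2$. So the cycle matters only if $m$ is at most of order $c^{1/3}$. The proof shows that no other arrangement does better by more than a constant factor.

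## 5 Extensions

Lemmas 1 and 3 in the Appendix bound $R$, and only require an integer-valued treatment. This yields three extensions.

First, let $D_{g,t}\in\{0,\dots,\overline d\}$. The coefficient is then a weighted sum of effects per unit of treatment, with weights $D_{g,t}W_{g,t}$ (Theorem S3 in the Web Appendix of dCDH). Lemma 1 gives
$$\nu\leq\overline d\,\min\{2K,G,T\}-1.$$
Adding $\overline d-1$ to all treatments in the extremal designs of Theorem 1 leaves $W$ unchanged and gives equality. With no empty cell, we also have $\nu\leq\overline d\lceil4\kappa^{1/3}\rceil/2-1$. Rescaling the treatment does not change $D_{g,t}W_{g,t}$, so no finite bound holds for treatments with arbitrary values in $[0,1]$, even when $K=1$.

Second, suppose that groups are nested in regions and that the regression has region-by-period effects. Residuals are then computed region by region, and $R$ is an average of its regional values, weighted by the regional values of $V$. The upper bounds of Theorems 1 and 2 therefore hold with the largest regional $K$ or $\kappa$.

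Third, suppose that Assumption 2 holds only up to an error of at most $\eta$ in each cell. The decomposition in Theorem 1 then holds up to an error of at most $R\eta\leq2(1+\overline\nu)\eta$.

## 6 Applicability

Table 1 evaluates the bounds for common sampling schemes. Each row holds for every binary treatment and any number of groups.

**Table 1: Bounds implied by the sampling scheme**

| Sampling scheme | $\nu$ is at most | No sign reversal if $H/L$ is below |
|---|---|---|
| Proportional cell sizes | $1$ | $2$ |
| No cell more than 10% above its proportional size | $1.2$ | $11/6$ |
| Each unit observed in at least 80% of periods | $1.5$ | $5/3$ |
| Each unit observed in at least half of the periods | $3$ | $4/3$ |
| Common first period, arbitrary permanent attrition | $2\ln T$ | $1+1/(2\ln T)$ |
| Largest cell at most eight times the smallest | $3$ | $4/3$ |

*Notes.* Rows 1 and 2 use (1). Rows 3 to 5 are for unweighted unit-level regressions. Rows 3 and 4 use $K\leq T/\min_gN_{g,.}$. In row 5, units observed once have zero residual and can be dropped, after which $K\leq\frac12+\sum_{t=2}^T1/t$. Row 6 uses Theorem 2.

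These are worst cases, and the realized $\nu$ should be computed when the data are available. In the union wage application of dCDH, it is only $0.01$. In the two-period television application of their Web Appendix it is $2.26$, which is possible because the treatment there is a population share.

## 7 Conclusion

With a binary treatment, the negative weights of a two-way fixed effects regression are limited by the imbalance of the panel, however many groups and periods it has. Their worst-case total is $\min\{2K,G,T\}-1$ when $2K$ is an integer, and it is of order $\min\{\kappa^{1/3},G,T\}$ in terms of odds ratios. The exact worst case for other values of $K$, and the best constant in the cube-root bound, remain open.

## Appendix: Proofs

### A lemma on the total absolute weight

The normal equations give
$$\sum_tW_{g,t}=0\ \text{ for all } g,\qquad\sum_gW_{g,t}=0\ \text{ for all } t,\qquad\sum_{g,t}W_{g,t}D_{g,t}=\sum_{g,t}W_{g,t}\varepsilon_{g,t}=1.\tag{2}$$

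**Lemma 1.** *If all $D_{g,t}$ are integers, then $R\leq2\min\{2K,G,T\}$. If $0\leq D_{g,t}\leq\overline d$, then $\nu\leq\overline dR/2-1$.*

*Proof.* Let $\psi(z)=\lfloor z\rfloor+\lceil z\rceil$ and $\operatorname{sgn}(0)=0$. Both $\psi$ and $\psi-\operatorname{sgn}$ are nondecreasing, and $\psi(z+j)=\psi(z)+2j$ for every integer $j$. Since $W_{g,t}$ has the sign of $\varepsilon_{g,t}$, (2) implies that for every group $g$ and every nondecreasing $f$,
$$\sum_tW_{g,t}f(\varepsilon_{g,t})=\sum_tW_{g,t}\big(f(\varepsilon_{g,t})-f(0)\big)\geq0.\tag{3}$$

For every cell $(g,s)$, empty or not, define
$$A_{g,s}=\sum_tW_{g,t}\,\psi(D_{g,t}-\lambda_t+\lambda_s)=\sum_tW_{g,t}\,\psi(\varepsilon_{g,t}+\alpha_g+\lambda_s).$$
By (3), $A_{g,s}\geq0$. As the treatments are integers, (2) gives
$$\sum_gA_{g,s}=2\sum_{g,t}W_{g,t}D_{g,t}+\sum_t\psi(\lambda_s-\lambda_t)\sum_gW_{g,t}=2.\tag{4}$$
If $(g,s)$ is not empty, then $\alpha_g+\lambda_s=D_{g,s}-\varepsilon_{g,s}$. The integer $D_{g,s}$ drops out because $\sum_tW_{g,t}=0$. Applying (3) to $f(z)=(\psi-\operatorname{sgn})(z-\varepsilon_{g,s})$, we get
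$$A_{g,s}=\sum_tW_{g,t}\,\psi(\varepsilon_{g,t}-\varepsilon_{g,s})\geq\sum_tW_{g,t}\operatorname{sgn}(\varepsilon_{g,t}-\varepsilon_{g,s}).\tag{5}$$

Let $p_{g,t}=N_{g,t}/N_{g,.}$. Then
$$\begin{aligned}\sum_sp_{g,s}A_{g,s}&\geq\frac{N_{g,.}}{V}\sum_{s,t}p_{g,s}p_{g,t}\,\varepsilon_{g,t}\operatorname{sgn}(\varepsilon_{g,t}-\varepsilon_{g,s})\\&=\frac{N_{g,.}}{2V}\sum_{s,t}p_{g,s}p_{g,t}|\varepsilon_{g,t}-\varepsilon_{g,s}|\\&\geq\frac{N_{g,.}}{2V}\sum_tp_{g,t}|\varepsilon_{g,t}|=\frac12\sum_t|W_{g,t}|.\end{aligned}$$
The first line uses (5). The second symmetrizes in $(s,t)$. The third uses Jensen's inequality and $\sum_sp_{g,s}\varepsilon_{g,s}=0$. Summing over $g$, and using $A_{g,s}\geq0$ and (4),
$$\frac R2\leq\sum_s\big(\max_gp_{g,s}\big)\sum_gA_{g,s}=2\sum_s\max_gp_{g,s}.$$
Groups and periods play symmetric roles in this argument, so $R\leq4K$.

Next, suppose that $W_{g,s}\neq0$. By (2), the right-hand side of (5) equals
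$$\sum_tW_{g,t}\big[\operatorname{sgn}(\varepsilon_{g,t}-\varepsilon_{g,s})+\operatorname{sgn}(\varepsilon_{g,s})\big].$$
Every term of this sum is nonnegative, and the term $t=s$ equals $|W_{g,s}|$. Hence $|W_{g,s}|\leq A_{g,s}$ in all cells, and (4) gives $R\leq2T$. By symmetry, $R\leq2G$.

Finally, the $W_{g,t}$ sum to zero, so the positive ones sum to $R/2$. By (2),
$$1+\nu=\sum_{g,t}D_{g,t}\max(W_{g,t},0)\leq\overline dR/2.\qquad\square$$

### Proof of Theorem 1

*First point.* By the Frisch–Waugh theorem, $\widehat\beta_{fe}=\sum_{g,t}W_{g,t}Y_{g,t}$. The weights are functions of $\boldsymbol D$, so
$$\widetilde\beta_{fe}=\sum_{g,t}W_{g,t}\big(a_g+b_t+D_{g,t}\widetilde\Delta_{g,t}\big).$$
By (2), the terms in $a_g$ and $b_t$ vanish, and the treated cells' weights sum to one. The bound is Lemma 1 with $\overline d=1$.

*Second point.* We start with a remark on *splitting*. Replace a group by two copies with the same treatments and half the cell sizes. The old residuals, assigned to both copies, still satisfy the normal equations. So $\nu$ is unchanged, and so are $K$ and $\kappa$. The same holds if a period is split into two consecutive copies, and staggered designs remain staggered. It thus suffices to consider $G=T=m$.

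Let $N_{g,g}=N_{g,g+1}=1$, where period $m+1$ means period 1, and let all other cells be empty. Then $K=m/2$. Let $D_{1,1}=0$ and $D_{g,t}=1$ otherwise.

The arrays supported on the non-empty cells with zero row and column sums are the multiples of $W^0$, where $W^0_{g,g}=-1$ and $W^0_{g,g+1}=1$. Since $\sum W^0_{g,t}D_{g,t}=1$, the treatment is not collinear with the fixed effects, and (2) forces $W=W^0$. Hence $\nu=m-1$.

For $m\geq3$, one may instead leave untreated all of period 1 and cell $(2,2)$. The same argument gives $W=W^0$ and $\nu=m-2$.

Returning to the first treatment, add $\eta>0$ to every cell size. Then $K=m(1+\eta)/(2+m\eta)\leq m/2$. After one fixed effect is dropped, the regressors have full rank at $\eta=0$, because the non-empty cells connect all groups and periods. So $\nu$ is continuous at $\eta=0$, and tends to $m-1$. $\square$

### Proof of Proposition 1

Let $u=1-r_G$ and $v=1-r_T$. Consider the subpanel of the groups and periods that contain a treated cell. Its cell sizes are proportional. Let $E_0$ be the weighted mean over its cells. Let $A_g$, $B_t$ and $C$ be the group, period and overall means of the treatment within it, and let $e=D-A-B+C$ be its residual.

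In a treated cell, the residual of the full panel is
$$\varepsilon=1-vA-uB+uvC=(1-u)(1-v)+(1-u)v(1-A)+u(1-v)(1-B)+uve.\tag{6}$$
Therefore, $E_0[D\varepsilon]$ is a convex combination of $E_0[D^2]$, $E_0[(D-A)^2]$, $E_0[(D-B)^2]$ and $E_0[e^2]$. The last is the smallest, by the least squares property. So $E_0[D\varepsilon]\geq E_0[e^2]$.

In a treated cell we also have $e^-\leq1$. Hence (6) gives
$$-\varepsilon\leq uve^--(1-u)(1-v)\leq(u+v-1)e^-.$$
Lemma 1, applied to the subpanel, gives $E_0[De^-]\leq E_0[e^2]$, which is also trivially true if $e=0$. Thus
$$\nu=\frac{E_0[D\varepsilon^-]}{E_0[D\varepsilon]}\leq\max\{0,u+v-1\}.\qquad\square$$

### Proof of Corollary 1

The positive weights of the treated cells sum to $1+\nu$, and the negative ones to $-\nu$. So $\widetilde\beta_{fe}$ lies between $(1+\nu)L-\nu H$ and $(1+\nu)H-\nu L$. Each endpoint is attained by setting the effects to $L$ or $H$ according to the signs of the weights. The result follows from Theorem 1. $\square$

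### Proof of Proposition 2

For $t\geq2$, let $X_{g,t}=D_{g,t}-D_{g,t-1}$, and let $e_{g,t}$ be its deviation from its weighted mean at period $t$. Let
$$v_{g,t}=\frac{N_{g,t}e_{g,t}}{\sum_{g'}\sum_{t'\geq2}N_{g',t'}e_{g',t'}^2},\qquad v_{g,1}=v_{g,T+1}=0.$$
Then $\widehat\beta_{fd}=\sum W^{fd}_{g,t}Y_{g,t}$ with $W^{fd}_{g,t}=v_{g,t}-v_{g,t+1}$. These weights have zero row and column sums, and $\sum W^{fd}_{g,t}D_{g,t}=\sum v_{g,t}X_{g,t}=1$. In treated cells, they are the weights of Theorem 2 in dCDH.

If $X$ is an integer-valued random variable and $X'$ is an independent copy, then
$$E|X-EX|\leq E|X-X'|\leq E(X-X')^2=2\operatorname{Var}(X).$$
Applying this within each period gives $\sum|v_{g,t}|\leq2$, so $\sum|W^{fd}_{g,t}|\leq4$. The last step in the proof of Lemma 1 then gives $\nu_{fd}\leq1$.

If only cell $(1,1)$ is untreated, then $v_{g,t}=0$ for $t\neq2$, and $v_{1,2}=1$. The treated cells $(g,2)$ with $g\geq2$ thus have total weight $-1$, so $\nu_{fd}=1$. $\square$

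### Two lemmas for Theorem 2

The first lemma is about cross-ratios of points on a circle. Its first point is classical. Its second is one of a family of inequalities in which the regular polygon is extremal (see Tabachnikov, 2011, for related results). We claim no novelty for either. Let $S(z)=|\sin\pi z|$.

**Lemma 2.** *Let $n\geq4$, and let $(\theta_i)_{i\in\mathbb Z}$ be strictly increasing with $\theta_{i+n}=\theta_i+1$. Let $S_{i,k}=S(\theta_{i+k}-\theta_i)$ and $\sigma_k=\sin(k\pi/n)/\sin(\pi/n)$. For $2\leq k\leq n-2$, let*
$$\rho_{i,k}=\frac{S_{i,k+1}S_{i+1,k-1}}{S_{i,1}S_{i+k,1}}.$$

1. *If $x,y\in[\theta_i,\theta_{i+1}]$ and $x',y'\in[\theta_{i+k},\theta_{i+k+1}]$, then*
$$S(y'-x)S(x'-y)\geq\rho_{i,k}\,S(y-x)S(y'-x').$$
2. *$\big(\prod_{i=1}^n\rho_{i,k}\big)^{1/n}\geq\sigma_{k-1}\sigma_{k+1}$.*

*Proof.* Each primed point exceeds each unprimed point by a number in $(0,1)$. Ptolemy's identity then reads
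$$S(x'-x)S(y'-y)-S(y'-x)S(x'-y)=\sin\pi(y-x)\,\sin\pi(y'-x').\tag{7}$$
Hence
$$\frac{S(y-x)S(y'-x')}{S(y'-x)S(x'-y)}=|e^F-1|,$$
where
$$F=\log\frac{S(x'-x)S(y'-y)}{S(y'-x)S(x'-y)}=\int_x^y\!\int_{x'}^{y'}\frac{\pi^2}{\sin^2\pi(b-a)}\,db\,da.$$
The integrand is positive and $|e^F-1|\leq e^{|F|}-1$. So the ratio is largest at $(x,y,x',y')=(\theta_i,\theta_{i+1},\theta_{i+k},\theta_{i+k+1})$, where it equals $1/\rho_{i,k}$. This proves point 1.

At those four points, (7) becomes $S_{i,k}S_{i+1,k}=S_{i,k+1}S_{i+1,k-1}+S_{i,1}S_{i+k,1}$. Let $\gamma_k=(\prod_{i=1}^nS_{i,k}/S_{i,1})^{1/n}$. The geometric mean is superadditive, so
$$\gamma_k^2\geq\gamma_{k-1}\gamma_{k+1}+1\quad(2\leq k\leq n-2),\qquad\gamma_1=\gamma_{n-1}=1.$$
The $\sigma_k$ satisfy the same relations with equality. Suppose that $r=\min_{1\leq k\leq n-1}\gamma_k/\sigma_k<1$. The minimum is then reached at some $k$ with $2\leq k\leq n-2$, and
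$$r^2\sigma_k^2=\gamma_k^2\geq r^2\sigma_{k-1}\sigma_{k+1}+1=r^2\sigma_k^2+1-r^2,$$
a contradiction. So $\gamma_k\geq\sigma_k$ for all $k$. Point 2 follows, as its left-hand side equals $\gamma_{k-1}\gamma_{k+1}$. $\square$

**Lemma 3.** *If all $D_{g,t}$ are integers and no cell is empty, then $R\leq\lceil4\kappa^{1/3}\rceil$.*

*Proof.* If $\kappa=1$, then $K=1$ and Lemma 1 applies. Otherwise, let $n=\lceil4\kappa^{1/3}\rceil\geq5$. We represent the weights as a flow around a circle, cut the circle into $n$ blocks, and compare the flow within and between blocks.

*Step 1: the flow through each point of the circle equals one.*

Call groups and periods *nodes*. Give group $g$ the position $\xi_g\in[0,1)$ congruent to $\alpha_g$ modulo 1, and period $t$ the position $\xi_t\in[0,1)$ congruent to $-\lambda_t$. Then
$$\varepsilon_{g,t}\equiv\xi_t-\xi_g\pmod 1.\tag{8}$$
Below, $e$ ranges over the cells with a nonzero residual. If $\varepsilon_e>0$, the origin $o(e)$ of the cell is its group and the destination $d(e)$ is its period. If $\varepsilon_e<0$, the roles are reversed. By (8), $|\varepsilon_e|=\xi_{d(e)}-\xi_{o(e)}+z_e$ for some integer $z_e$. By (2), for every function $\phi$ on the nodes,
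$$\sum_e|W_e|\big(\phi(d(e))-\phi(o(e))\big)=0,\qquad\text{so that}\qquad\sum_e|W_e|z_e=\sum_e|W_e||\varepsilon_e|=1.\tag{9}$$

To let cuts move continuously, we spread each node over an interval. Choose disjoint closed intervals $J_v\subset(0,1)$ of positive length, ordered like the $\xi_v$, with ties broken arbitrarily. Let $\theta:\mathbb R\to\mathbb R$ be continuous and nondecreasing, equal to $\xi_v$ on $J_v$, and such that $\theta(u+1)=\theta(u)+1$. Draw independent uniform variables $U_v$ on the $J_v$. In this proof, expectations are over these variables only.

The *path* of cell $e$ is $I_e=(U_{o(e)},U_{d(e)}+z_e]$. It is not empty, because $\theta$ increases by $|\varepsilon_e|>0$ between its endpoints. For any $u$, it contains $\lfloor U_{d(e)}-u\rfloor-\lfloor U_{o(e)}-u\rfloor+z_e$ points of $u+\mathbb Z$. By (9),
$$\sum_e|W_e|\,\#\big(I_e\cap(u+\mathbb Z)\big)=1\quad\text{for every }u.\tag{10}$$

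*Step 2: choice of the blocks.*

For $u\leq u'\leq u+1$, let
$$q(u,u')=\sum_e|W_e|\Pr\big(\text{an integer translate of }I_e\text{ lies in }(u,u']\big).$$
This function is continuous, nondecreasing in $u'$ and nonincreasing in $u$. It vanishes when $u=u'$, and is unchanged when both arguments increase by one.

We claim that there are cuts $u_0\leq\dots\leq u_n=u_0+1$ such that the $q(u_i,u_{i+1})$ all equal some $\overline q$, and such that $\ell_i:=\theta(u_{i+1})-\theta(u_i)\leq1/2$ for all $i$.

By compactness, it suffices to prove the claim with $q$ replaced by the strictly monotone function $q(u,u')+\eta(u'-u)$, and then let $\eta\downarrow0$. Call this quantity the value of the block $(u,u']$.

Fix $u_0$. Among the partitions that maximize the smallest value, take one with the fewest blocks of smallest value. All its values are equal. Otherwise, a block of smallest value would be adjacent to one of larger value, and slightly moving their common cut would contradict our choice.

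The partition with equal values is unique given $u_0$. Indeed, by induction on $i$, the common value determines every cut, and a strictly larger common value moves every $u_i$ with $i\geq1$ strictly to the right, while $u_n$ is fixed. By uniqueness and compactness, the partition is continuous in $u_0$. Starting from $u_i$ in place of $u_0$ yields the same blocks modulo 1.

The $\ell_i$ sum to one. If one of them exceeds $1/2$, the continuous function $u_0\mapsto\ell_0$ therefore takes values on both sides of $1/2$. It equals $1/2$ for some $u_0$, and then every $\ell_i\leq1/2$. This proves the claim.

*Step 3: an identity for $R$.*

Extend the cuts by $u_{i+n}=u_i+1$, and let $c_e=\#\{i\in\mathbb Z:u_i\in I_e\}$. By (10), $\sum_e|W_e|c_e=n$. Almost surely, $c_e=0$ if and only if $I_e$ lies within a block. Hence $E\sum_e|W_e|1\{c_e=0\}=n\overline q$. Since $1=c_e+1\{c_e=0\}-\max(c_e-1,0)$,
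$$R=n+n\overline q-M,\qquad\text{where } M=E\sum_e|W_e|\max(c_e-1,0).\tag{11}$$
It remains to show that $M\geq n\overline q$. We may assume that $\overline q>0$.

*Step 4: flow within blocks forces flow between blocks.*

Let $\theta_i=\theta(u_i)$ and $\mu_{v,i}=\Pr(U_v\in(u_i,u_{i+1}]+\mathbb Z)$, and define
$$\Lambda_{i,j}=\sum_{g,t}|W_{g,t}|\,\mu_{g,i}\,\mu_{t,j}.$$
If the two nodes of $e$ fall in blocks $i$ and $i+k$ modulo $n$, then almost surely $c_e\equiv\pm k\pmod n$. So $c_e-1\geq h_k:=\min(k,n-k)-1$. Since $h_k=h_{n-k}$,
$$M\geq\sum_{k=2}^{n-2}h_k\sum_{i=1}^n\frac{\Lambda_{i,i+k}+\Lambda_{i+k,i}}2.\tag{12}$$

Let $\mathcal E_i$ be the set of cells that contribute a positive amount to $q(u_i,u_{i+1})$. By independence of the $U_v$,
$$\sum_{(g,t)\in\mathcal E_i}|W_{g,t}|\,\mu_{g,i}\,\mu_{t,i}\geq\overline q.\tag{13}$$
For $(g,t)\in\mathcal E_i$, there are $x,y\in[\theta_i,\theta_{i+1}]$ with $x\equiv\xi_g$, $y\equiv\xi_t$ and $|y-x|=|\varepsilon_{g,t}|>0$. In particular, every $\ell_i$ is positive, so Lemma 2 applies. Let $\tau_i=\sin(\pi\ell_i)/(\pi\ell_i)$. As $\sin z/z$ decreases on $(0,\pi)$, we have $S(y-x)\geq\pi\tau_i|\varepsilon_{g,t}|$.

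Let $j=i+k$ with $2\leq k\leq n-2$. Take $(g,t)\in\mathcal E_i$ and $(g',t')\in\mathcal E_j$, with associated points $x,y$ and $x',y'$. By (8), $\pi|\varepsilon_{g,t'}|\geq S(y'-x)$ and $\pi|\varepsilon_{g',t}|\geq S(x'-y)$. Point 1 of Lemma 2 therefore gives
$$|\varepsilon_{g,t'}\varepsilon_{g',t}|\geq\tau_i\tau_j\rho_{i,k}|\varepsilon_{g,t}\varepsilon_{g',t'}|.$$
By the definition of $\kappa$,
$$|W_{g,t'}W_{g',t}|\geq\kappa^{-2}\tau_i\tau_j\rho_{i,k}|W_{g,t}W_{g',t'}|.$$
Multiply by $\mu_{g,i}\mu_{t,i}\mu_{g',j}\mu_{t',j}$, sum over $\mathcal E_i\times\mathcal E_j$, and use (13). This yields
$$\Lambda_{i,j}\Lambda_{j,i}\geq\kappa^{-2}\tau_i\tau_j\rho_{i,k}\,\overline q^{\,2}.\tag{14}$$

The function $\log(\sin z/z)$ is concave on $[0,\pi/2]$ and vanishes at zero. As $\ell_i\leq1/2$, it follows that $\tau_i\geq(2/\pi)^{2\ell_i}$, and so $\prod_{i=1}^n\tau_i\geq(2/\pi)^2$.

For each $k$, apply the arithmetic–geometric mean inequality to the $2n$ terms in (12). With (14) and point 2 of Lemma 2, we obtain
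$$M\geq n\overline q\,\frac{C_n}\kappa,\qquad\text{where } C_n=\Big(\frac2\pi\Big)^{2/n}\sum_{k=2}^{n-2}h_k\sqrt{\sigma_{k-1}\sigma_{k+1}}.\tag{15}$$

*Step 5: $C_n\geq n^3/64$.*

Direct evaluation gives $C_5>2.1>125/64$ and $C_6>5.4>216/64$.

For $2\leq k\leq n/2$, we have $\sigma_{k+1}\geq\sigma_{k-1}\geq2(k-1)/\pi$. By the symmetry between $k$ and $n-k$, $\sqrt{\sigma_{k-1}\sigma_{k+1}}\geq2h_k/\pi$ for all $k$ in the sum. Moreover, $\sum_{k=2}^{n-2}h_k^2$ equals $(n-1)(n-2)(n-3)/12$ when $n$ is odd, and exceeds that number by $(n-2)/4$ when $n$ is even. Hence
$$\frac{C_n}{n^3}\geq\frac1{12}\Big(\frac2\pi\Big)^{1+2/n}\Big(1-\frac1n\Big)\Big(1-\frac2n\Big)\Big(1-\frac3n\Big).$$
The right-hand side increases with $n$, and it exceeds $0.016>1/64$ at $n=7$.

Therefore $C_n\geq n^3/64\geq\kappa$. By (15), $M\geq n\overline q$, and (11) gives $R\leq n$. $\square$

### Proof of Theorem 2

*Upper bounds.* Point 1 follows from Lemma 3 and $\nu\leq R/2-1$. It implies $\nu\leq2\kappa^{1/3}$. Together with Lemma 1, this gives the upper bound in point 2.

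*A family of designs.* Fix an integer $k\geq3$ with $(k-1)^3\leq c$. Label $k$ groups by the odd integers in $\{1,\dots,2k\}$ and $k$ periods by the even ones, where $2k$ labels the first period. A cell is then a pair $a<b$ of opposite parity, and we call $b-a$ its length. Only the cell $\{1,2k\}$ is untreated, so the design is staggered.

Give size one to every cell of length at least 3. For $1\leq i<2k$, let $B_i$ be the total length of the treated cells of length at least 3 with $a\leq i<b$. Give the cell $\{i,i+1\}$ the size $\Phi-B_i$, where $\Phi=c+k(k-2)$.

We check that these sizes lie in $[1,c]$, so that $\kappa\leq c$. Each length $3,5,\dots,2k-3$ occurs in $B_i$. So $B_i\geq k(k-2)$, and $\Phi-B_i\leq c$. Next, summing over all integers $1\leq a\leq i<b\leq2k$,
$$\sum(b-a)=i(2k-i)k\leq k^3,\qquad\sum(-1)^{b-a}(b-a)=\begin{cases}0&\text{if } i\text{ is even},\\-k&\text{if } i\text{ is odd}.\end{cases}$$
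The odd lengths thus total at most $(k^3+k)/2$. Removing the cells $\{i,i+1\}$ and $\{1,2k\}$ gives $B_i\leq(k^3-3k)/2$, that is, $B_i+1\leq(k-1)^2(k+2)/2$. For $k\geq4$, this is at most $(k-1)^3\leq\Phi$. For $k=3$ it equals 10, while $\Phi\geq11$. Hence $\Phi-B_i\geq1$.

*Their weights.* Let $\delta=1/(\Phi+2k-1)$. We claim that the residual of the cell with group label $g$ and period label $t$ is $D_{g,t}-1+\delta(t-g)$. This differs from the treatment by fixed effects, so only the normal equations need checking.

View size times residual as a flow from the group to the period. A treated cell $a<b$ then carries its size times $\delta(b-a)$ from $a$ to $b$. By construction, the treated cells carry a total of $\delta\Phi$ across each gap $(i,i+1)$. The untreated cell has residual $-1+\delta(2k-1)=-\delta\Phi$, so it carries $\delta\Phi$ from $2k$ back to 1. Flow is thus conserved at every node, which proves the claim.

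The products of size and residual sum to zero over all cells. So their sum over the treated cells, which is $V$, equals $\delta\Phi$. The absolute weight of a treated cell $a<b$ is therefore its size times $(b-a)/\Phi$, and that weight is negative if and only if $a$ is even.

Each of the $k-1$ gaps $(i,i+1)$ with $i$ even is covered by treated cells of total absolute weight one. A treated cell of length $2j+1$ covers $j+1$ such gaps if its weight is negative, and $j$ otherwise. There are $2k-2j-1$ cells of that length. Hence
$$k-1=\nu+\frac1\Phi\sum_{j=1}^{k-2}j(2j+1)(2k-2j-1)=\nu+\frac{(k-1)(2k^3-11k+6)}{6\Phi}.$$
That is, $\nu=f_k(c^{1/3})$, where
$$f_k(x)=(k-1)\Big[1-\frac{2k^3-11k+6}{6\big(x^3+k(k-2)\big)}\Big].$$

*The lower bound.* On $[k-1,\infty)$, $f_k$ is increasing, and it is concave because $2x^3\geq k(k-2)$ there. The inequality $f_k(k-1)\geq(k-1)/2$ is equivalent to $(k-1)(k^2-5k+9)\geq0$, so it holds. Also, $f_3(3)=1.7$, and $f_k(k)\geq2(k-1)/3\geq k/2$ for $k\geq4$. By concavity, $f_k(x)\geq x/2$ on $[k-1,k]$.

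Let $y=\min\{c^{1/3},G,T\}$. If $y\leq2$, the balanced two-by-two design whose only untreated cell is $(1,1)$ has $\kappa=1$ and $\nu=1\geq y/2$. If $y>2$, take $k=\lceil y\rceil$. Then $3\leq k\leq\min\{G,T\}$ and $(k-1)^3\leq c$, and the design above has
$$\nu=f_k(c^{1/3})\geq f_k(y)\geq y/2.$$
In both cases, splitting groups and periods as in the proof of Theorem 1 gives a staggered design with $G$ groups, $T$ periods, and the same $\kappa$ and $\nu$. $\square$
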